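# Elementary Guarantees for Bayesian Clustering in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that shares data between states needs a guarantee that the sharing will not spoil its exploration. Mandel *et al.* [2016] give two for Thompson Clustering for Reinforcement Learning (TCRL): a Bayesian regret bound for TCRL-Theoretic, and convergence to optimal behavior for TCRL-Relaxed. The regret bound is imported from an analysis built on confidence sets. We prove it from a fourth-moment calculation and Hölder's inequality, with no confidence sets or tail bounds. The proof works for every prior and removes the logarithm from the bound. We also derive the convergence theorem from one inequality for the merge test, without showing that the algorithm ever finds a correct clustering.

## 1 Introduction

Posterior sampling explores by drawing a plausible model and acting as if it were true. TCRL [Mandel *et al.*, 2016] adds generalization by drawing models in which nearby states may share their dynamics. With $S$ states, $A$ actions and episodes of length $\tau$, Theorem 4.1 of that paper bounds the Bayesian regret of TCRL-Theoretic after $T$ steps by

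$$O\big((r_{max}-r_{min})\,\tau S\sqrt{AT\log(SAT)}\big).$$

Its Theorem 4.2 says that the approximate sampler TCRL-Relaxed acts optimally in the limit.

The regret bound rests on the analysis of Osband *et al.* [2013], which shows that with high probability all estimates are accurate at all times. This is more than a bound on an expectation requires. We instead group the steps by visit count and average the errors within each group. The key observation is that a sampled policy uses only $S$ state-action pairs at each position of an episode, so we can afford to add up their errors.

We prove both theorems under their original numbers. The two proofs share only identity (1).

## 2 Setting and Background

**Relative outcomes** A *pair* $x=(s,a)$ consists of a state and an action. Each visit to $x$ yields one of $d$ outcomes. The outcome $o$ determines a known reward $R(x,o)\in[r_{min},r_{max}]$ and a known next state $g(x,o)$. A *model* $\theta$ assigns an outcome distribution $\theta_x$ to every pair, and $\theta^*$ is the true model. We generate outcomes in advance: given $\theta^*$, each pair has its own i.i.d. sequence, whose $j$th entry is revealed on the $j$th visit.

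Episodes begin from a fixed start distribution and last $\tau$ steps. An episode that ends early waits in a terminal state, whose reward counts towards the reward range. We rescale that range to $[0,1]$.

A policy $\pi$ chooses an action $\pi_h(s)$ for each state $s$ and position $h\le\tau$, so there are finitely many policies. Its expected episode reward in model $\theta$ is $V_\pi(\theta)$. As in Osband *et al.* [2013], the planner returns a fixed optimal policy $\pi^\theta$ for each $\theta$.

**Posterior sampling** Let $H_e$ be the history before episode $e$. Both algorithms use $H_e$ to draw a model $\theta^e$, and then run $\pi_e=\pi^{\theta^e}$. The regret is

$$\mathrm{Reg}(T)=\sum_{e=1}^{\lceil T/\tau\rceil}\Big(\max_\pi V_\pi(\theta^*)-V_{\pi_e}(\theta^*)\Big).$$

In posterior sampling for reinforcement learning (PSRL), $\theta^*$ is drawn from a prior and $\theta^e$ from the exact posterior. Hence $(\theta^e,H_e)$ and $(\theta^*,H_e)$ have the same law. We call this property *matching*.

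## 3 Related Work

**Regret of PSRL** The simplest earlier proof we know for general priors is that of Osband *et al.* [2013]. It combines matching [Russo and Van Roy, 2014] with the confidence sets of Jaksch *et al.* [2010]. We keep its reduction to one-step errors and its way of absorbing the first visits to each pair. We replace everything in between.

Goo and Hong [2026] improve the leading term to $\tilde O(\tau\sqrt{SAT})$ for every prior, using empirical Bernstein confidence sets and a variance recursion. They split each error at the empirical model and apply matching along the sampled model's own value function. Our term $u_t$ below is a version of their "sample-aligned" term.

**Bounds without logarithms** For bandits, Bubeck and Liu [2013] obtain $14\sqrt{AT}$ by integrating tail bounds for a refined confidence index. Our two error terms parallel theirs. We have not seen a logarithm-free bound for PSRL under general priors. Freezing estimates until a count doubles is a familiar device [Jaksch *et al.*, 2010; Zhang *et al.*, 2021], and the fourth-moment calculation comes from Cantelli's proof of the strong law.

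**Convergence** The only earlier argument we know for TCRL-Relaxed is that of Mandel *et al.* [2016], whose closing comparison of policy values we keep. Dirichlet Bayes factors for contingency tables are classical [Good, 1976].

## 4 Analysis of TCRL

### 4.1 Preliminaries: Value differences and fourth moments

Encode an outcome by its reward and the indicator vector of its next state:

$$\phi(x,o)=\big(R(x,o),\mathbf 1_{g(x,o)}\big)\in\mathbb R^{1+S}.$$

Let $\mu_x(\theta)$ be the mean of this vector under $\theta_x$.

Fix $\theta$ and $\pi$. Let $W_h(s)$ be the expected reward of $\pi$ in $\theta$ from state $s$ and position $h$ onwards, with $W_{\tau+1}=0$, and put $v_h=(1,W_{h+1})$. Now run $\pi$ in $\theta^*$, visiting pairs $x_h=(s_h,a_h)$ and receiving rewards $r_h$. Then $\langle\mu_{x_h}(\theta),v_h\rangle=W_h(s_h)$, while $\langle\mu_{x_h}(\theta^*),v_h\rangle$ is the conditional mean of $r_h+W_{h+1}(s_{h+1})$. Subtracting and telescoping gives

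$$V_\pi(\theta)-V_\pi(\theta^*)=\mathbb E\sum_{h=1}^{\tau}\big\langle\mu_{x_h}(\theta)-\mu_{x_h}(\theta^*),\,v_h\big\rangle. \tag{1}$$

With $\|\cdot\|$ the Euclidean norm, the definitions also give

$$0\le\langle\phi(x,o),v_h\rangle\le\tau,\qquad \|v_h\|^2\le S\tau^2,\qquad \|\phi(x,o)-\mu_x(\theta)\|^2\le3. \tag{2}$$

Finally, independent mean-zero scalars or vectors $\xi_1,\dots,\xi_n$ of norm at most $c$ satisfy

$$\mathbb E\Big\|\frac1n\sum_i\xi_i\Big\|^4\le\frac{3c^4}{n^2}. \tag{3}$$

Indeed, $\mathbb E[\langle\xi_i,\xi_j\rangle\langle\xi_k,\xi_l\rangle]$ vanishes when some index occurs only once. At most $3n^2$ terms remain, each at most $c^4$.

### 4.2 TCRL-Theoretic

TCRL-Theoretic arranges the states in a tree before seeing any data. Independently for each action and depth, its prior picks a partition of that depth from a fixed weighted list. Each cluster then receives an independent, uniformly random outcome distribution.

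The likelihood is proportional to $\prod_{x,o}\theta_x(o)^{N(x,o)}$, where $N$ counts observations. So the partitions remain independent under the posterior. Each has probability proportional to its prior weight times the marginal likelihoods of its clusters, and given the partitions the cluster parameters are independent Dirichlet variables. This is exactly what the algorithm samples, so it is an instance of PSRL.

**Theorem 4.1.** *For every prior and every $T\ge1$, PSRL satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\le75\,(r_{max}-r_{min})\,\tau S\sqrt{AT}.$$

*In particular, this bounds the Bayesian regret of TCRL-Theoretic.*

*Proof.* The case $T\le\tau$ is trivial. Otherwise, rounding $T$ up to a multiple of $\tau$ at most doubles it, so it suffices to obtain the constant 53 for such multiples.

Write $v_h(\theta)$ for the vector $v_h$ of the policy $\pi^\theta$ in $\theta$. By matching, the optimal values of $\theta^*$ and $\theta^e$ have the same expectation. Thus (1) gives

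$$\mathbb E\,\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\delta_t,\qquad \delta_t=\big\langle\mu_x(\theta^e)-\mu_x(\theta^*),\,v_h(\theta^e)\big\rangle\le\tau,$$

where step $t$ visits pair $x$ at position $h$ of episode $e$.

*Group the steps.* The first $\tau$ visits to each pair contribute at most $\tau^2SA$ in total. Divide the other steps into groups $L_n$, for $n=1,2,4,\dots$, by putting the $j$th visit to a pair in $L_n$ when $n\le j-\tau<2n$.

Let $\hat\mu_{x,n}$ be the average of $\phi(x,\cdot)$ over the first $n$ entries of the sequence of $x$. At a step of $L_n$ that visits $x$, these entries are already part of $H_e$. For such a step, split $\delta_t=u_t+w_t$, where

$$u_t=\langle\mu_x(\theta^e)-\hat\mu_{x,n},\,v_h(\theta^e)\rangle,\qquad w_t=\langle\hat\mu_{x,n}-\mu_x(\theta^*),\,v_h(\theta^e)\rangle .$$

*Take fourth moments.* For fixed $h$ and $n$, define

$$F(\theta,H_e)=\sum_y\big\langle\mu_y(\theta)-\hat\mu_{y,n},\,v_h(\theta)\big\rangle^4,$$

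where $y$ ranges over those pairs $(s,\pi^\theta_h(s))$ that have at least $n$ visits in $H_e$. Then $u_t^4\le F(\theta^e,H_e)$ whenever $t\in L_n$. By matching, $\mathbb EF(\theta^e,H_e)=\mathbb EF(\theta^*,H_e)$.

Dropping the requirement of $n$ visits only increases $F(\theta^*,H_e)$. Given $\theta^*$, the $S$ pairs and the vector $v_h(\theta^*)$ are then fixed, and each inner product is an average of $n$ independent mean-zero variables bounded by $\tau$. So (3) gives $\mathbb EF(\theta^*,H_e)\le3S\tau^4/n^2$.

For $w_t$, use $w_t^4\le S^2\tau^4\|\hat\mu_{x,n}-\mu_x(\theta^*)\|^4$ and the fact that each pair occurs at most $n$ times in $L_n$. By (2) and (3), we obtain

$$\mathbb E\sum_{t\in L_n}u_t^4\le T\cdot\frac{3S\tau^4}{n^2},\qquad \mathbb E\sum_{t\in L_n}w_t^4\le nSA\cdot\frac{27S^2\tau^4}{n^2}. \tag{4}$$

*Add up the groups.* Put $q=nSA/T$, so that $|L_n|\le T\min(1,q)$. Hölder's inequality gives

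$$\mathbb E\sum_{t\in L_n}|u_t|\le\big(\mathbb E|L_n|\big)^{3/4}\Big(\mathbb E\sum_{t\in L_n}u_t^4\Big)^{1/4},$$

and likewise for $w_t$. Since $3^{1/4}+27^{1/4}<4$, (4) yields

$$\mathbb E\sum_{t\in L_n}\delta_t\le4\big(T\min(1,q)\big)^{3/4}\Big(\frac{S^2\tau^4\,T\max(1,q)}{n^2}\Big)^{1/4}=4\tau S\sqrt{AT}\,\min(q,1/q)^{1/4}.$$

As $q$ doubles from one group to the next, the factors $\min(q,1/q)^{1/4}$ sum to at most $2/(1-2^{-1/4})<13$. The regret also never exceeds $T$. Therefore

$$\mathbb E\,\mathrm{Reg}(T)\le\min(T,\tau^2SA)+52\,\tau S\sqrt{AT}\le53\,\tau S\sqrt{AT},$$

because the minimum is at most the geometric mean $\tau\sqrt{SAT}$. □

### 4.3 TCRL-Relaxed

In each episode, TCRL-Relaxed starts with every pair in its own cluster and performs at most $J=S^2A$ tests. A test takes two current clusters and merges them with probability $B/(1+B)$, where $B$ is the Bayes factor for a shared distribution under uniform priors. Each final cluster then independently draws its distribution from the Dirichlet law whose parameters are one plus its pooled counts. The rule that schedules the tests will not matter.

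Consider two clusters with outcome counts $(n_o)$ and $(m_o)$, totalling $n$ and $m$. Put $b(n)=\binom{n+d-1}{d-1}$. The marginal likelihood of the first cluster's data is $\prod_o n_o!\,/\,(n!\,b(n))$, so

$$B=\frac{b(n)\,b(m)}{b(n+m)}\cdot\frac{\prod_o\binom{n_o+m_o}{n_o}}{\binom{n+m}{n}}.$$

The first factor is at most $b(n)\le(n+1)^d$. The second is the probability that $n$ draws without replacement from the pooled data have counts $(n_o)$.

For such draws, the frequency of a given outcome exceeds its pooled frequency by $\Delta$ or more with probability at most $\exp(-2n\Delta^2)$, and the same holds for falling short [Hoeffding, 1963, Theorems 1 and 4]. Hence

$$B\le(n+1)^d\exp(-2n\Delta^2), \tag{5}$$

where $\Delta$ is the largest change that merging would make to an empirical frequency of the first cluster. (If $n=0$, then $B=1$ and we set $\Delta=0$.) Either cluster may be taken as the first, and the bound holds however much data the other has.

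**Theorem 4.2.** *For every true model $\theta^*$, TCRL-Relaxed converges to optimal behavior: almost surely,*

$$P(\pi_e\text{ is optimal for }\theta^*\mid H_e)\to1.$$

*Proof.* Write $P_e=P(\cdot\mid H_e)$. Call a pair *frequent* if it is visited infinitely often, and *rare* otherwise. Call a policy $\pi$ *persistent* if $\sum_eP_e(\pi_e=\pi)=\infty$. Two facts hold almost surely:

- The empirical distribution of each frequent pair converges to the true one, by the strong law.
- Every pair that a persistent policy reaches with positive probability in $\theta^*$ is frequent. This follows from Lévy's Borel–Cantelli lemma: adapted events almost surely occur infinitely often when their conditional probabilities have infinite sum [Williams, 1991, §12.15].

Fix a run on which both hold. Limits in probability below refer to the laws $P_e$.

*(a) For frequent $x$, $\theta^e_x\to\theta^*_x$ in probability.* Throughout the tests, the cluster of $x$ holds at least the $N_e$ observations of $x$ itself, and $N_e\to\infty$. By (5), the probability that some merge moves its empirical frequencies by more than $\epsilon$ is at most

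$$J\sup_{n\ge N_e}(n+1)^d\exp(-2n\epsilon^2)\to0.$$

Otherwise they finish within $J\epsilon$ of those of $x$. A Dirichlet draw based on $n$ observations has coordinate means within $d/n$ of the empirical frequencies, and variances at most $1/n$. As $\epsilon$ is arbitrary, (a) follows.

*(b) Some optimal policy $\pi^*$ is persistent.* The counts of the rare pairs eventually stop changing. Let $n_0$ bound their totals. By (5), all rare pairs stay unmerged with probability at least $(1+(n_0+1)^d)^{-J}$. Given this, for large $e$ their parameters are independent draws from fixed Dirichlet laws of full support.

Together with (a), this gives $\liminf_eP_e(\theta^e\in U)>0$ for every neighborhood $U$ of $\theta^*$. There are finitely many policies and their values are continuous in $\theta$. So for small $U$, every $\pi^\theta$ with $\theta\in U$ is optimal for $\theta^*$, and one of these policies is persistent.

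Now let $\pi$ be suboptimal. If it is not persistent, then $P_e(\pi_e=\pi)\to0$ by summability. If it is persistent, then $\pi$ and $\pi^*$ reach only frequent pairs in $\theta^*$. By (1) and (a), their sampled values converge in probability to their true values. Hence

$$P_e(\pi_e=\pi)\le P_e\big(V_\pi(\theta^e)\ge V_{\pi^*}(\theta^e)\big)\to0.$$

Summing over the suboptimal policies completes the proof. □

## 5 Discussion

After the reduction to one-step errors, the proof of Osband *et al.* builds confidence sets, separates the episodes in which they fail, and sums their widths. It cites a lemma of Jaksch *et al.* for the coverage of the sets. That lemma in turn needs an $\ell_1$ deviation inequality for empirical distributions, Hoeffding's inequality, and a union bound over pairs and sample sizes.

In our proof, the term count (3) and Hölder's inequality do all of this work. There is no confidence level to choose, and no logarithm appears. We use fourth moments because second moments would cost $O(\tau S\sqrt{AT})$ for every group, whereas fourth moments make the costs decay geometrically on both sides of $n=T/(SA)$. We have not optimized the constant, and we do not recover the sharper dependence on $S$ of Goo and Hong.

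For Theorem 4.2, the saving is in ingredients rather than length. The original argument shows that valid clusterings are drawn infinitely often, by appeal to the consistency of the merge test. It does not prove that consistency for arbitrarily unequal sample sizes, or give a uniform lower bound on the chance of refusing a merge when a pair stops receiving data. Inequality (5) covers both situations, and valid clusterings are no longer needed.

## 6 Conclusion

Both guarantees for TCRL have short, direct proofs. The regret bound follows from matching and fourth moments, and holds without its logarithm. The convergence theorem follows from one bound on the Bayes factor, and holds for any schedule with a bounded number of merge tests. A finite-time regret bound for TCRL-Relaxed is not addressed here.
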